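# Partial Set Cover in Polylogarithmic Depth and Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $k$-partial set cover we seek a cheapest collection of sets whose union has at least $k$ elements. When no element lies in more than $f\ge 2$ sets, Gandhi, Khuller and Srinivasan gave a sequential $f$-approximation. We obtain the ratio $f-1/(4k)$ by a deterministic parallel algorithm with $N\log^{O(1)}N$ work and $\log^{O(1)}N$ depth. Here $N$ is the size of the set system, and an operation on an input cost counts as one step. These bounds do not depend on $f$, $k$ or the costs. For fixed $f$, and so for weighted partial vertex cover, the work is $O(N\log^3N)$ and the depth is $O(\log^4N)$. The best earlier parallel algorithm known to us has ratio $f/(1-2\epsilon)$, and its number of rounds grows with $1/\epsilon$.

For fixed $f$ and polynomially bounded integer costs, we also obtain our ratio in $O(\log^3N)$ passes over a stream of elements, storing $O(\log^2N)$ bits per set, and by a distributed algorithm whose running time is the diameter times a polylogarithmic factor.

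**Key Words and Phrases:** Approximation algorithms, partial covering, parallel algorithms, primal-dual methods, Lagrangian relaxation, streaming.

## 1 Introduction

A partial covering problem prescribes how many elements must be covered and leaves their choice to the algorithm. The basic result for instances of bounded frequency is that this freedom does not affect the approximation ratio. If each element lies in at most $f\ge2$ sets, then ratio $f$ is attainable, as it is for full coverage. Bar-Yehuda [3] proved this by the local ratio method, and Gandhi, Khuller and Srinivasan [8, Theorem 2.1] by the primal-dual method. For fixed $f$, no smaller constant is possible under the Unique Games Conjecture [11]. Recent preprints prove NP-hardness for $f\ge4$ [10] and for $f=2$ [17].

Both algorithms choose one set at a time. For full coverage this is unnecessary, since ratio $f$ can be reached in polylogarithmically many parallel rounds by letting the dual variables grow at different speeds [12, 4]. Partial coverage adds a global condition: the uncovered elements must all have the same dual value, and this value must be the largest one. Raising all dual variables together by factors of $1+\epsilon$ respects the condition. However, it loses a factor $1+O(\epsilon)$ in the ratio and a factor $1/\epsilon$ in the number of rounds.

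In this paper we remove that loss. We show that the guarantee of [8, Theorem 2.1] can be met deterministically, for every $f\ge2$ and arbitrary positive costs, in polylogarithmic depth and nearly linear work. Our ratio is slightly below $f$, but this saving serves mainly to absorb rounding errors. The improvement lies in the resources needed to reach ratio $f$.

### 1.1 Problem Definitions and Previous Work

- **$k$-Partial Set Cover:** The input consists of a set $\mathcal T$ of $n$ elements, a family $\mathcal S$ of $m$ subsets with positive rational costs $c(S)$, and an integer $k$ with $1\le k\le|\bigcup\mathcal S|$. We want a cheapest subfamily covering at least $k$ elements, and denote its cost by $OPT$. Let $f$ be the larger of $2$ and the maximum number of sets containing one element, and let $N=n+m+\sum_S|S|$. Partial vertex cover is a special case with $f=2$.

  Previous Results: The algorithm of [8] guesses the most expensive set of an optimal solution and runs a primal-dual procedure for each guess. For graphs, Mestre [16] made the guesses within a single run and obtained nearly linear sequential time. For unweighted graphs of maximum degree $d$, Halperin and Srinivasan [9] obtained ratio $2-\Theta(\log\log d/\log d)$ by semidefinite programming. We do not match that lower-order term.

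- **Parallel Covering:** We use a CREW PRAM with words of $\Theta(\log N)$ bits. *Work* is the total number of operations and *depth* is the parallel time. A comparison, arithmetic operation or rounding of an input cost counts as one operation. This convention is used only in Lemma 2.1.

  Previous Results: For full coverage, Khuller, Vishkin and Young [12] obtained ratio $f/(1-\epsilon)$ with a number of rounds that depends only logarithmically on $1/\epsilon$. This gives ratio $f$ for polynomially bounded integer costs. Koufogiannakis and Young [14] gave randomized algorithms with ratio exactly $f$, and Ben-Basat *et al.* [4] improved the deterministic bound to $O(f\log N)$ rounds. For partial coverage, Ran, Zhang and Zhang [18] obtained ratio $f/(1-2\epsilon)$ in $O(\epsilon^{-1}\log(mn/\epsilon))$ rounds.

### 1.2 Methods and Results

- **Bounded Frequency:** We obtain ratio $f-1/(4k)$ with work $f^{O(1)}N\log^3N$ and depth $f^{O(1)}\log^4N$ (Theorem 2.7).

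  We search by bisection for the multiplier $z$ of the coverage constraint. Such a search usually ends with two unrelated solutions, one covering too few elements and the other too many. Combining them loses a factor of about $4/3$ [13], and this is unavoidable if the underlying algorithm is a black box [15]. We therefore design a packing procedure that is *stable*: each round magnifies a perturbation by a factor of at most $5$. As there are only $O(f\log N)$ rounds, $O(f\log N)$ bits of $z$ suffice to make a single dual solution pay for both primal solutions.

  The packing procedure is a continuous counterpart of the algorithm of [4], and its convergence proof follows their count of "raise" and "stuck" iterations. Continuity in the multiplier has been used for $k$-median [2, 1], and Cohen-Addad *et al.* [7] use a small number of adaptive phases to move between two solutions. To handle expensive sets we use Mestre's idea [16] of recording, and then excluding, a set that would complete the cover. We show that this needs to be done only $O(\log N)$ times.

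- **Arbitrary Frequency:** When $f$ is large, a reduction to the parallel set cover algorithm of Berger, Rompel and Shor [5] gives a ratio below $f$. Together the two cases give our main result: ratio $f-1/(4k)$ for every $f\ge2$, with $N\log^{O(1)}N$ work and $\log^{O(1)}N$ depth (Theorem 3.2).

- **Streams and Networks:** For polynomially bounded integer costs, the first algorithm runs in $O(f^2\log^3N)$ passes over the elements with $O(f^2m\log^2N)$ bits of memory. On a connected incidence graph of diameter $\Gamma$, it runs in $O(\Gamma f\log^2N+f^3\log^3N)$ rounds with short messages (Theorems 4.1 and 4.2).

## 2 $k$-Partial Set Cover in Parallel

For a collection $C$ of sets, let $\mathrm{cov}(C)$ be its union and $c(C)$ its cost. For a vector $u$ indexed by elements, write $u(S)=\sum_{e\in S}u_e$. The dual of the LP relaxation used in [8] is

$$
\begin{aligned}
\max\quad & \sum_{e\in\mathcal T}u_e-(n-k)z\\
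\text{subject to}\quad & u(S)\le c(S), && S\in\mathcal S,\\
& 0\le u_e\le z, && e\in\mathcal T.
\end{aligned}
$$

For fixed $z$ this is a packing problem, in which the constraint $u_e\le z$ acts as an extra set $\{e\}$ of cost $z$. We begin with a standard reduction to small integer costs.

**Lemma 2.1** *To obtain ratio $f-1/(4k)$ for arbitrary costs, it suffices to obtain ratio $f-1/(2k)$ for integer costs in $[1,W]$, where $W=4fk^3$. The reduction takes $O(N\log N)$ work and $O(\log^2N)$ depth.*

**Proof** Label each element with the cost of the cheapest set containing it, and let $\tau$ be the $k$th smallest label. Then $\tau\le OPT\le k\tau$. Delete the sets of cost greater than $k\tau$. Put $Q=4fk^2$ and give each remaining set the cost $c'(S)=\lceil Qc(S)/\tau\rceil\in[1,W]$.

An optimal solution has at most $k$ sets, so the new optimum is at most $(Q/\tau)OPT+k\le(1+k/Q)(Q/\tau)OPT$. Since $c\le(\tau/Q)c'$, the resulting ratio is at most
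$$\Big(f-\frac1{2k}\Big)\Big(1+\frac1{4fk}\Big)\le f-\frac1{4k}.$$
The resource bounds follow from sorting. ■

From now on the costs are integers in $[1,W]$. We fix the following parameters.

- $\delta$ is the largest power of two not exceeding $1/(6fmk^2)$.
- $z_0$ is the largest power of two not exceeding $\delta/(2n)$.
- $\eta=\delta/(8nW)$.
- $P=(f+1)\log_{5/4}(1/\eta)$ and $R=\lceil 2P+\log_2(2nW/z_0)\rceil+2$.

The numbers $W$, $1/\delta$, $1/z_0$ and $1/\eta$ are polynomial in $N$. Hence $R=O(f\log N)$.

### 2.1 A Stable Packing Procedure

Let $U\subseteq\mathcal T$, and let $F$ be a family of nonempty subsets of $U$, with repetitions allowed, in which each element occurs at most $f$ times. Each $S\in F$ has a capacity $b(S)\in[\delta,W]$. The procedure PACK in Figure 1 also receives a value $z\in[z_0,2W]$. It maintains a *bid* $v_e$ for each element and a *residual capacity* $r(X)$ for each constraint. No element or constraint is ever removed, since a removal would make the output discontinuous in $z$.

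```
PACK(U, F, b, z)
  The constraints are the sets of F and, for each e in U,
      a new singleton X_e = {e} with capacity b(X_e) = z.
  r(X) ← b(X) for every constraint X
  v_e ← 1 for every e in U
  repeat R times                                  // one round
      v_e ← v_e · min { r(X)/v(X) : X contains e }, for all e at once
      r(X) ← r(X) − v(X)/2, for all X             // uses the new bids
  return r
```
Figure 1: The packing procedure.

Let $r^z$ denote the output in exact arithmetic. In a round, the bid of each $e\in X$ is multiplied by at most $r(X)/v(X)$. Thus, starting from any positive bids and residuals,
$$0<v^{\rm new}(X)\le r^{\rm old}(X).\tag{1}$$
In particular, a round at most halves each residual.

**Lemma 2.2** *Let $\bar u_e=z-r^z(X_e)$. Then $0\le\bar u_e\le z$, and $\bar u(S)=b(S)-r^z(S)\le b(S)$ for all $S\in F$. Every element lies in a constraint $X$ with $r^z(X)\le\eta\,b(X)$.*

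**Proof** Let $v^t$ and $r_t$ be the values after round $t$. We have $\bar u_e=\frac12\sum_{t=1}^Rv_e^t$, which gives the first assertion.

Suppose that $r_R(X)>\eta b(X)$ for every constraint $X$ containing $e$. By (1), $r_t(X)\ge v^t(X)/2$ for $t\ge1$. Hence $v_e^{t+1}\ge v_e^t/2$.

Call $t\in\{1,\dots,R-1\}$ *slow* if $v_e^{t+1}<2v_e^t$. If $t$ is slow, some $X\ni e$ has $r_t(X)<2v^t(X)$, and so
$$r_{t-1}(X)=r_t(X)+\tfrac12v^t(X)>\tfrac54\,r_t(X).$$
This happens at most $\log_{5/4}(1/\eta)$ times for each of the at most $f+1$ constraints containing $e$. So at most $P$ indices are slow. As $v_e^1\ge z_0/n$, we get
$$v_e^R\ge2^{R-1-2P}z_0/n\ge4W.$$
But (1) applied to $X_e$ gives $v_e^R\le z\le2W$, a contradiction. ■

A *state* is a vector of positive bids and residuals. The *distance* between two states is the largest value of $|\ln(a/a')|$ over corresponding entries $a,a'$.

**Lemma 2.3** *One round increases the distance between two states by a factor of at most $5$.*

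**Proof** Let the distance be $d$. Each of $\ln v_e$, $\ln v(X)$ and $\ln r(X)$ differs by at most $d$ between the two states. Therefore the logarithms of the new bids differ by at most $3d$.

Put $s=\ln\big(v^{\rm new}(X)/r^{\rm old}(X)\big)$. The two values of $s$ differ by at most $4d$, and both are at most $0$ by (1). Now
$$\ln r^{\rm new}(X)=\ln r^{\rm old}(X)+\ln\big(1-\tfrac12\exp(s)\big).$$
For $s\le0$, the derivative of the last term has absolute value at most $1$. So the logarithms of the new residuals differ by at most $d+4d$. ■

It follows that for every constraint $X$,
$$\big|\ln\big(r^z(X)/r^{z'}(X)\big)\big|\le5^R\,|\ln(z/z')|.\tag{2}$$

Lemma 2.3 also controls rounding errors. We keep all numbers, including $b$ and $z$, as multiples of $2^{-\kappa R}$ for a sufficiently large absolute constant $\kappa$. In the exact run, all bids and residuals lie in $[2^{-R}z_0/n,\,2W]$, and hence between $2^{-O(R)}$ and $2^{O(R)}$.

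Suppose the computed state is within distance $1$ of the exact one. Then the next computed state differs from the result of applying an exact round to it by at most $2^{O(R)-\kappa R}$ in each entry. For large $\kappa$ this is a distance of at most $5^{-R}\eta/2$. By Lemma 2.3 and induction, the distance from the exact run after $t$ rounds is at most $(1+5+\dots+5^{t-1})5^{-R}\eta/2$. The computed output $\hat r^z$ therefore satisfies
$$\big|\ln\big(\hat r^z(X)/r^z(X)\big)\big|\le\eta/2,\tag{3}$$
and all numbers have $O(R)$ bits.

### 2.2 Searching for the Multiplier

Define
$$\mathrm{Tight}(z)=\{S\in F:\hat r^z(S)\le2\eta\,b(S)\}.$$
The procedure CROSS in Figure 2 receives an integer $h$ with $1\le h\le|\mathrm{cov}(F)|$. It locates a point at which the coverage of $\mathrm{Tight}(z)$ crosses $h$. This coverage need not be monotone in $z$, and any crossing will do.

```
CROSS(U, F, b, h)
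  z⁻ ← z_0;  z⁺ ← 2W
  while z⁺ − z⁻ > z_0 / (2·5^R)
      z ← (z⁻ + z⁺)/2
      if Tight(z) covers fewer than h elements then z⁻ ← z else z⁺ ← z
  List the sets of Tight(z⁻), followed by the other sets of Tight(z⁺).
  A ← the longest prefix of the list covering fewer than h elements
  S* ← the next set of the list
  z ← z⁻
  u_e ← max{0, z − r̂^z(X_e)} for e in cov(A)
  u_e ← z for all other e in U
  return (A, S*, u, z)
```
Figure 2: The search for the multiplier.

**Lemma 2.4** *CROSS makes $O(R)$ calls to PACK, and its output satisfies:*

*(a) $|\mathrm{cov}(A)|<h\le|\mathrm{cov}(A\cup\{S^*\})|$;*

*(b) $0\le u_e\le z$ for all $e\in U$, and $u_e=z$ for $e\notin\mathrm{cov}(A)$;*

*(c) $u(S)\le b(S)+\delta$ for all $S\in F$;*

*(d) $u(S)\ge b(S)-\delta$ for all $S\in A\cup\{S^*\}$.*

**Proof** The loop runs $O(R)$ times, so all its midpoints are multiples of $2^{-\kappa R}$ when $\kappa$ is large. We first examine the initial endpoints, using Lemma 2.2, (3) and $\eta\le1/8$.

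At $z=z_0$, each $S\in F$ has $\bar u(S)\le nz_0\le b(S)/2$. Hence $\hat r^z(S)>b(S)/4\ge2\eta b(S)$, and $\mathrm{Tight}(z_0)$ is empty.

At $z=2W$, each $e\in\mathrm{cov}(F)$ has $\bar u_e\le W$, so $r^z(X_e)\ge z/2>\eta z$. Thus $e$ lies in some $S\in F$ with $r^z(S)\le\eta b(S)$, and this set belongs to $\mathrm{Tight}(2W)$.

Consequently the loop maintains
$$|\mathrm{cov}(\mathrm{Tight}(z^-))|<h\le|\mathrm{cov}(\mathrm{Tight}(z^+))|.$$
So $S^*$ exists, $A$ contains $\mathrm{Tight}(z^-)$, and (a) holds. Part (b) is immediate.

Now let $\bar u$ be the exact vector of Lemma 2.2 for the final value $z=z^-$. We claim that $|u_e-\bar u_e|\le\eta z$ for every $e$. For $e\in\mathrm{cov}(A)$ this follows from (3). If $e\notin\mathrm{cov}(A)$, no set containing $e$ is in $\mathrm{Tight}(z)$, so each such set has $r^z(S)>\eta b(S)$. Lemma 2.2 then forces $r^z(X_e)\le\eta z$, which is the claim. Summing over $S$ gives
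$$|u(S)-\bar u(S)|\le2n\eta W=\delta/4.$$
This proves (c).

At termination, $\ln(z^+/z^-)\le5^{-R}/2$. By (2) and (3), every $S\in\mathrm{Tight}(z^-)\cup\mathrm{Tight}(z^+)$ satisfies
$$b(S)-\bar u(S)=r^{z^-}(S)\le\exp\big(\tfrac12+\tfrac\eta2\big)\cdot2\eta b(S)\le4\eta W\le\delta/2.$$
This proves (d). ■

### 2.3 The Covering Algorithm

A single call to CROSS with $h=k$ is not enough, because $S^*$ may cover far more elements than are needed and cost far more than $OPT$. We therefore aim for half of the remaining requirement at a time.

For a collection $C$, put
$$q(C)=k-|\mathrm{cov}(C)|,\qquad d_C(S)=|S\setminus\mathrm{cov}(C)|.$$
When $q(C)>0$, we say that $S$ *completes* $C$ if $d_C(S)\ge q(C)$. The algorithm appears in Figure 3. The sets of $F$ are passed to CROSS as their intersections with $U$.

```
RECORD(C)
  if some set completes C
      then store C together with a cheapest such set

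PARTIALCOVER(T, S, c, k)
  C ← ∅;  Z ← 0;  y_e ← 0 for every element e
  while q(C) > 0
      RECORD(C)
      U ← the elements not covered by C
      F ← { S : 0 < d_C(S) < q(C) }
      if F covers fewer than q(C) elements of U then leave the loop
      b(S) ← max{ c(S) − y(S), δ } for every S in F
      (A, S*, u, z) ← CROSS(U, F, b, ⌈q(C)/2⌉)
      y_e ← y_e + u_e for every e in U;  Z ← Z + z
      B ← C ∪ A
      RECORD(B)
      C ← B ∪ {S*}
  return the cheapest stored solution
```
Figure 3: Parallel algorithm for $k$-partial set cover.

A *stage* is an iteration that reaches the call to CROSS. Each stage at least halves $q(C)$, so there are at most $\lfloor\log_2k\rfloor+1\le k$ stages. In statements about a stage, $C$ is the collection at its start, while $y$ and $Z$ are the values at its end.

**Lemma 2.5** *The following hold for stage $j$.*

*(i) $0\le y_e\le Z$ for all $e$, and $y_e=Z$ for $e\notin\mathrm{cov}(B)$.*

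*(ii) $y(S)\ge c(S)-\delta$ for all $S\in B\cup\{S^*\}$.*

*(iii) $y(S)\le c(S)+2j\delta$ for every set $S$ that does not complete $C$.*

**Proof** Part (i) follows by summing Lemma 2.4(b) over the stages. Let $y'$ be the vector at the start of the stage. A set added in this stage has $y(S)\ge y'(S)+b(S)-\delta\ge c(S)-\delta$. Since $y$ never decreases, (ii) follows.

A set that does not complete $C$ completes no earlier collection, so by induction $y'(S)\le c(S)+2(j-1)\delta$. If $d_C(S)=0$, then $y(S)=y'(S)$. Otherwise $S\in F$, and
$$y(S)\le y'(S)+b(S)+\delta=\max\{c(S),\,y'(S)+\delta\}+\delta\le c(S)+2j\delta.\qquad■$$

Fix an optimal solution $\mathcal O$. The next lemma identifies the stored solution that we compare with it.

**Lemma 2.6** *Suppose that no single set of $\mathcal O$ covers $k$ elements. Then there are a stage, a set $S^\circ\in\mathcal O$ and a collection $Y\subseteq\{S^*,S^\circ\}$ such that no set of $\mathcal O$ completes $C$, some stored solution costs at most $c(B\cup Y)$, and*
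$$\sum_{S\in Y}d_B(S)\le2q(B)-2.\tag{4}$$

**Proof** Call an iteration *clean* if no set of $\mathcal O$ completes its initial collection $C$. The first iteration is clean. In a clean iteration, all sets of $\mathcal O$ that meet $U$ belong to $F$, and they cover at least $q(C)$ elements of $U$. So every clean iteration is a stage. Consider the last clean one.

The collection $A$ covers at most $\lceil q(C)/2\rceil-1$ elements of $U$. Hence $q(C)\le2q(B)-1$. There are two cases.

*Case I: Some $S\in\mathcal O\cup\{S^*\}$ completes $B$.* Take $Y=\{S\}$. The call RECORD($B$) stores a solution of cost at most $c(B\cup Y)$. Since $S$ does not complete $C$,
$$d_B(S)\le d_C(S)\le q(C)-1\le2q(B)-2.$$

*Case II: No set of $\mathcal O\cup\{S^*\}$ completes $B$.* Then another iteration begins, and it is not clean. So some $S^\circ\in\mathcal O$ completes $B\cup\{S^*\}$. Take $Y=\{S^*,S^\circ\}$. The first line of that iteration stores a solution of cost at most $c(B\cup Y)$. Both sets of $Y$ have $d_B(S)\le q(B)-1$, which gives (4). ■

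**Theorem 2.7** *There is a deterministic $(f-1/(4k))$-approximation algorithm for $k$-partial set cover with work $f^{O(1)}N\log^3N$ and depth $f^{O(1)}\log^4N$.*

**Proof** By Lemma 2.1 it suffices to show that PARTIALCOVER has ratio $f-1/(2k)$ for integer costs in $[1,W]$. If a set of $\mathcal O$ covers $k$ elements, the first stored solution is optimal. Otherwise take the stage, $S^\circ$ and $Y$ of Lemma 2.6, and define
$$D=y(\mathrm{cov}(B)),\qquad \sigma=\max\{0,\,c(S^\circ)-y(S^\circ)\},\qquad \Lambda=D+q(B)Z+\sigma.$$

We first bound $\Lambda$. By Lemma 2.5(i), the $k$ smallest entries of $y$ sum to $D+q(B)Z$. Since $\mathcal O$ covers at least $k$ elements, $\Lambda\le\sum_{S\in\mathcal O}y(S)+\sigma$. By Lemma 2.5(iii), each $S\in\mathcal O$ has $y(S)\le c(S)+2k\delta$. Likewise $y(S^\circ)+\sigma\le c(S^\circ)+2k\delta$. Therefore
$$\Lambda\le OPT+2mk\delta.\tag{5}$$

Next we bound the cost. Each element of $\mathrm{cov}(B)$ lies in at most $f$ sets, and every other element has $y_e=Z$. Using Lemma 2.5(ii), (4) and $f\ge2$, we get
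$$
\begin{aligned}
c(B\cup Y)&\le\sum_{S\in B\cup Y}y(S)+\sigma+m\delta\\
&\le fD+(2q(B)-2)Z+\sigma+m\delta\\
&\le f\Lambda-(2Z+\sigma)+m\delta.
\end{aligned}
$$
Since $D\le(k-q(B))Z$, we have $\Lambda\le kZ+\sigma\le k(2Z+\sigma)$. Together with (5), the choice of $\delta$ and $OPT\ge1$, this gives
$$c(B\cup Y)\le\Big(f-\frac1k\Big)\Lambda+m\delta\le\Big(f-\frac1k\Big)OPT+3fmk\delta\le\Big(f-\frac1{2k}\Big)OPT.$$

It remains to bound the resources. There are $O(\log N)$ stages, each with $O(R)$ calls to PACK, for a total of $O(f^2\log^3N)$ rounds. A round computes a sum for each constraint and a minimum for each element. It takes $O(N)$ arithmetic operations, arranged in $O(\log N)$ levels, on numbers of $O(f)$ words.

The same bounds suffice to compute $q(C)$ and all $d_C(S)$, to find the coverage of a collection, and to execute RECORD. They also suffice to find $A$: each element marks the first listed set containing it, each set counts its marks, and we take prefix sums. ■

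**Corollary 2.8** *Weighted $k$-partial vertex cover on a graph with $N$ vertices and edges in total has a deterministic $(2-1/(4k))$-approximation with $O(N\log^3N)$ work and $O(\log^4N)$ depth.*

## 3 Partial Set Cover for Large Frequencies

To remove the dependence on $f$ from the work and depth, it is enough to attain some polylogarithmic ratio. We use two published results on full coverage.

- If a set system on $n$ elements has a fractional cover of cost $x$, then it has a cover of cost at most $H(n)x$, where $H(n)=\sum_{i=1}^n1/i$ (Chvátal [6]).
- Weighted set cover with size at most $N$ and integer costs at most $N^{O(1)}$ has a deterministic $O(\log N)$-approximation using $O(N)$ processors and $\log^{O(1)}N$ time (Berger, Rompel and Shor [5]).

The grouping of sets by efficiency and of elements by frequency in the next proof also follows [5].

**Lemma 3.1** *For integer costs in $[1,W]$, $k$-partial set cover has a deterministic $O(\log^4N)$-approximation with $N\log^{O(1)}N$ work and $\log^{O(1)}N$ depth.*

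**Proof** We run the following procedure in parallel for each power of two $L\in[1,2kW]$, and return the cheapest solution found. For the cost analysis, consider the run with $OPT\le L<2\,OPT$.

Delete the sets of cost greater than $L$ and start with $C=\emptyset$. The procedure works in phases until $q(C)\le0$. A phase fixes $K=q(C)$ and $\rho=K/(2L)$, and repeats the following step while $q(C)>K/2$.

Let $G=\{S:d_C(S)\ge\rho c(S)\}$ and $M=\sum_{S\in G}d_C(S)$. If $G$ is empty, abandon the run. This does not happen when $L\ge OPT$, because
$$\sum_{S\in\mathcal O}d_C(S)\ge q(C)>K/2\ge\rho\,OPT.$$
Let $E_i$ be the set of uncovered elements lying in at least $i$ sets of $G$, and choose $i\ge1$ to maximize $i|E_i|$. Since $\sum_i|E_i|=M$, we have $i|E_i|\ge M/H(N)$. Giving weight $1/i$ to each set of $G$ yields a fractional cover of $E_i$ of cost at most
$$M/(\rho i)\le H(N)|E_i|/\rho.$$
By the two results above, we can find a cover of $E_i$ of cost at most $\lambda|E_i|/\rho$, where $\lambda=O(\log^3N)$.

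If $|E_i|\le K$, add this cover to $C$. Otherwise assign each element of $E_i$ to one set of the cover containing it, drop the unused sets, and sort the rest by increasing cost per assigned element. Add to $C$ the shortest prefix with at least $K$ assigned elements, which ends the run. Without its last set, this prefix costs at most $\lambda K/\rho$. The last set costs at most $L$.

The steps of a phase other than the last cover fewer than $K/2$ new elements in total. A phase therefore costs at most $\frac32\lambda K/\rho+L=(3\lambda+1)L$. There are $O(\log N)$ phases, which proves the ratio.

Within a phase, $G$ can only shrink. Every step but the last covers all of $E_i$, and so decreases $M$ by at least $i|E_i|\ge M/H(N)$. As $1\le M\le N$, a phase has $O(\log^2N)$ steps, whatever the value of $L$. Each step consists of counting, sorting and one call to the algorithm of [5]. ■

**Theorem 3.2** *For every $f\ge2$ and arbitrary positive costs, $k$-partial set cover has a deterministic $(f-1/(4k))$-approximation with $N\log^{O(1)}N$ work and $\log^{O(1)}N$ depth in the model of Section 1.1. The implied constants are absolute.*

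**Proof** If $f-1$ is at least the ratio in Lemma 3.1, combine that lemma with Lemma 2.1. Otherwise $f=O(\log^4N)$, and Theorem 2.7 applies. ■

## 4 Partial Covering in Streams and Networks

The algorithm of Section 2 accesses the instance only through sums over sets, minima at elements, and a few global counts. This lets us run it in two other models. In this section the input costs are positive integers bounded by $N^{O(1)}$.

### 4.1 Streams of Elements

The costs and $k$ are held in memory. A *pass* presents the elements in arbitrary order, each with the list of sets containing it.

**Theorem 4.1** *For polynomially bounded integer costs, ratio $f-1/(4k)$ can be obtained deterministically in $O(f^2\log^3N)$ passes with $O(f^2m\log^2N)$ bits of memory.*

**Proof** The first pass finds $n$, $N$ and $f$. It also counts, for each set, the elements for which that set is cheapest, breaking ties by index. These counts determine $\tau$ in Lemma 2.1.

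For each set we store $y(S)$ and its membership in the current and stored collections. The individual values $y_e$ are needed only in the analysis. During a call to PACK we also store the residual of each $S\in F$ and its rounded quotients $r(S)/v(S)$ from all rounds so far. This takes $O(mR^2)$ bits.

When an element $e$ arrives, its list shows whether $e\in U$. If so, $z$ and the stored quotients let us recompute its bids and the residuals of $X_e$, round by round and with the same rounding. Thus one pass yields the next sums $v(S)$.

One pass also suffices for the values $d_C(S)$, for the coverage of a collection, or for the marks that determine $A$. After repeating PACK at $z^-$, one more pass yields all $u(S)$. The total is $O(R^2\log N)$ passes. ■

### 4.2 Distributed Covering

We use the CONGEST model on the incidence graph, as in [4]. Sets and elements are nodes with distinct $O(\log N)$-bit identifiers, and in each round an edge carries $O(\log N)$ bits. All nodes know $k$. Each set knows its cost and must decide whether it belongs to the solution.

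**Theorem 4.2** *For polynomially bounded integer costs and a connected incidence graph of diameter $\Gamma$, ratio $f-1/(4k)$ can be obtained deterministically in $O(\Gamma f\log^2N+f^3\log^3N)$ rounds. Every deterministic $f$-approximation needs $\Omega(\Gamma)$ rounds in the worst case.*

**Proof** Build a breadth-first search tree in $O(\Gamma)$ rounds. A global sum, minimum or broadcast of $O(\log N)$-bit values then takes $O(\Gamma)$ rounds.

A round of PACK sends $O(f\log N)$ bits across each edge, so it takes $O(f)$ communication rounds. These contribute $O(f^3\log^3N)$ in total. Each of the $O(f\log^2N)$ bisection steps needs one global count and the broadcast of one bit.

In CROSS, order each of the two parts of the list by identifier. Then $A$ and $S^*$ can be found by binary search with $O(\log N)$ global counts. The threshold $\tau$ is found in the same way. The rest of a stage needs $O(1)$ global operations.

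For the lower bound, let the incidence graph be a path whose ends are sets, and let $k=1$. The right end costs $f+1$, the inner sets cost $(f+1)^2$, and the left end costs either $1$ or $(f+1)^2$. An $f$-approximation must omit the right end in the first case and select it in the second. So information has to travel the whole path. ■

## 5 Concluding Remarks

We have shown that the ratio $f$ for partial set cover can be reached deterministically in polylogarithmic depth and nearly linear work. For fixed $f$, our algorithm uses $O(\log^3N)$ packing rounds, whereas $O(\log N)$ rounds suffice for full coverage [4]. One extra logarithm comes from the bisection and the other from the stages. We do not know whether both can be removed while keeping the work nearly linear. It would also be interesting to find stable procedures for other covering problems, where combining two Lagrangian solutions still costs a constant factor.
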